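\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\lr}{\le_{\rm lr}}

\begin{document}

\title[Finite-sample coverage of the weighted bootstrap]{Finite-sample coverage of the weighted bootstrap for comparing a censored sample with a complete one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the ratio of two survival probabilities at a fixed time, estimated from two independent samples. One sample is subject to arbitrary right censoring, independent of the lifetimes, and the other is complete up to that time. We prove that the percentile limits of the bootstrap with Dirichlet weights, computed with one pseudo-observation in each sample, have at least their nominal coverage. This holds on both sides, at every level and for all sample sizes. These are the melded beta product limits of Fay, Proschan and Brittain. The consequences include an extension of Fisher's exact test to one censored group and distribution-free prediction limits for the number of survivors in a new cohort. The one-sample beta product interval is a limiting case. The case of two censored samples is not settled.
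\end{abstract}
\maketitle

\section{Introduction}

\noindent The weighted bootstrap yields confidence limits without estimating a limiting variance. Its justification is usually asymptotic, see \citet{PW93}. \citet{BC11} developed this theory for dual $\phi$-divergence estimates and proposed to treat censored data through the weighted Kaplan--Meier estimator of \citet{Lo93} and \citet{James97}. In their simulations with Dirichlet weights and ten percent censoring, nominal $95\%$ intervals covered between $55\%$ and $70\%$ of the time. This raises a basic question: can the weighted Kaplan--Meier estimator produce limits whose coverage is guaranteed at the sample size in hand, whatever the censoring?

We answer this question for survival probabilities and for their comparison with a completely observed group. The relevant limits already exist under other names. \citet{FBP13} and \citet{FB16} introduced the beta product confidence procedure, which \citet{CH19} recovered by a fiducial argument. Its coverage was proved without censoring and under progressive Type II censoring. For independent censoring the evidence came from simulation. \citet{FPB15} ``melded'' one-sample procedures into two-sample ones, and \citet{FMG26} develop the resulting comparison of two survival functions. We know of no earlier finite-sample guarantee for these melded limits under independent censoring.

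For complete data, \citet{VT26} recently proved the conjecture of \citet{Gaffke05} that the bootstrap of \citet{Rubin81}, with one pseudo-observation, gives valid limits for a nonnegative mean; see also \citet{Ming26}. That theorem concerns a weighted sum of independent variables. It does not apply to the Kaplan--Meier estimator, in which each death changes the weight of all later ones.

Our main result is that both melded limits for a ratio of survival probabilities are valid when one sample is censored and the other is complete. The censoring times may be fixed or random, dependent among themselves and of unknown law. They need only be independent of the lifetimes. We have not been able to treat two censored samples, nor general Kaplan--Meier integrals such as the dual divergence criteria themselves.

The proof borrows an idea of \citet{VT26}: a configuration is split in two with probabilities that preserve the bootstrap $p$-value, and these probabilities are compared through the likelihood ratio order. Two further ideas deal with censoring. First, we reveal at the outset which subjects will survive, so that censoring becomes a monotone Markov operation. Second, for the upper limit we propagate inequalities not for pairs of configurations but for weighted families of them, whose total effect on the $p$-value is a single convolution of exponentials.

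Section \ref{s:boot} defines the procedure, Section \ref{s:main} states the theorem, and Section \ref{s:ex} gives three applications. All proofs are in the Appendix.

\section{Weighted bootstrap with a pseudo-observation}\label{s:boot}

\noindent Let $T_1,\dots,T_n$ be lifetimes and $C_1,\dots,C_n$ censoring times. We observe $Y_i=\min(T_i,C_i)$ and $\delta_i=\mathbf 1\{T_i\le C_i\}$. Fix a time $t$. Order the sample by increasing $Y_i$, with deaths before censorings in case of ties, and give the $i$-th subject in this order the \emph{rank} $n-i+1$. Let $D$ be the set of ranks of the deaths observed up to time $t$, and let
$$R=\#\{i:\ C_i\ge t,\ T_i>t\}$$
be the number of subjects known to survive $t$.

Add to the sample one subject censored at $t$, draw $n+1$ Dirichlet$(1,\dots,1)$ weights, and let $S^{+}$ be the weighted Kaplan--Meier estimator at $t$. Define $S^{-}$ in the same way, with the added subject dying at $t$. For a finite set $A$ of nonnegative integers put
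$$Z_A=\sum_{a\in A}E_a/a,$$
where the $E_a$ are independent standard exponential variables, $Z_\emptyset=0$, and $Z_A=\infty$ if $0\in A$. Ratios of successive partial sums of the weights are independent beta variables. Hence, conditionally on the data,
\begin{equation}\label{rep}
S^{+}\overset{d}{=}\exp(-Z_D),\qquad S^{-}\overset{d}{=}\exp(-Z_{D\cup\{R\}}).
\end{equation}
These are the beta product variables of \citet{FBP13}.

A second sample consists of $n_0$ subjects, all followed up to time $t$, of whom $R_0$ survive. The same construction, with independent weights, gives
$$S_0^{+}\sim{\rm Beta}(R_0+1,n_0-R_0),\qquad S_0^{-}\sim{\rm Beta}(R_0,n_0-R_0+1),$$
where $S_0^+=1$ if $R_0=n_0$ and $S_0^-=0$ if $R_0=0$.

Write $\PP^*$ for probability given the data, and $q^*_\alpha(X)=\inf\{x:\PP^*(X\le x)\ge\alpha\}$. The bootstrap $p$-values for a candidate ratio $\rho>0$ are
$$p^{+}(\rho)=\PP^*(S^{+}\ge\rho S_0^{-}),\qquad p^{-}(\rho)=\PP^*(S^{-}\le\rho S_0^{+}).$$

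\section{Finite-sample properties}\label{s:main}

\noindent We use the following conditions.
\begin{enumerate}
\item[(A.1)] $T_1,\dots,T_n$ are i.i.d., and $S:=\PP(T_1>t)\in(0,1)$.
\item[(A.2)] The vector $(C_1,\dots,C_n)$ is independent of $(T_1,\dots,T_n)$.
\item[(A.3)] $R_0$ is binomial with parameters $n_0$ and $S_0\in(0,1)$, and is independent of the first sample.
\end{enumerate}

\begin{theorem}\label{main}
Assume {\rm(A.1)--(A.3)} and let $\rho=S/S_0$. For all $n,n_0\ge1$ and $\alpha\in(0,1)$,
\begin{equation}\label{valid}
\PP\{p^{+}(\rho)\le\alpha\}\le\alpha,\qquad \PP\{p^{-}(\rho)\le\alpha\}\le\alpha .
\end{equation}
Consequently each of the events
$$\rho\ge q^*_{\alpha}(S^{-}/S_0^{+}),\qquad \rho\le q^*_{1-\alpha}(S^{+}/S_0^{-})$$
has probability at least $1-\alpha$.
\end{theorem}

\noindent The proof is given in \S\ref{s:proof}.

\begin{remark}
The lifetime law need not be continuous, and the risk set may become empty before $t$. The bounds hold conditionally on the censoring times.
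\end{remark}

\begin{remark}
By \eqref{rep}, the two versions of the bootstrap differ by a factor $\exp(-E_R/R)$. When $R$ is of order $n$, this is negligible on the $n^{-1/2}$ scale. The guarantee therefore costs nothing to first order.
\end{remark}

\begin{remark}
If a few subjects of the second sample are lost, they may be counted as deaths in $p^+$ and as survivors in $p^-$. This only increases the $p$-values, so \eqref{valid} persists. The theorem does not cover the use of \eqref{rep} in both samples.
\end{remark}

\section{Examples}\label{s:ex}

\subsection{Fisher's exact test with one censored group}
Without censoring, $p^+(1)$ and $p^-(1)$ are the one-sided $p$-values of Fisher's exact test \citep{FPB15}. They keep their level when one group is censored.

\begin{corollary}\label{fisher}
Under {\rm(A.1)--(A.3)}, rejecting $S\ge S_0$ when $p^+(1)\le\alpha$ is a test of level $\alpha$. So is rejecting $S\le S_0$ when $p^-(1)\le\alpha$.
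\end{corollary}

\noindent The hypotheses concern the time $t$ only, so the two survival curves may differ elsewhere. A permutation argument is not available in this setting.

\subsection{Prediction for a new cohort}
Let $M$ be the number of survivors at time $t$ among $N$ new subjects, independent of the data and with the same lifetime law. Let $M^{\pm}$ be binomial with parameters $N$ and $S^{\pm}$, given the data and the weights.

\begin{corollary}\label{predict}
Under {\rm(A.1)} and {\rm(A.2)}, for all $n,N\ge 1$ and $\alpha\in(0,1)$,
$$\PP\{M<q^*_\alpha(M^-)\}\le\alpha,\qquad \PP\{M>q^*_{1-\alpha}(M^+)\}\le\alpha .$$
\end{corollary}

\subsection{A single survival probability}
The next statement corresponds to $n_0=\infty$. It is the coverage property left open by \citet{FBP13}.

\begin{corollary}\label{one}
Under {\rm(A.1)} and {\rm(A.2)}, for all $n\ge 1$ and $\alpha\in(0,1)$,
$$\PP\{S<q^*_\alpha(S^-)\}\le\alpha,\qquad \PP\{S>q^*_{1-\alpha}(S^+)\}\le\alpha .$$
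\end{corollary}

\section{Appendix}\label{s:proof}

\noindent We call the two inequalities in \eqref{valid} case $(+)$ and case $(-)$. By (A.2) we may take the censoring times to be constants $c_1\le\dots\le c_n$. The $p$-values take finitely many values, so it suffices to treat levels $\alpha$ different from all of them. Put
$$\tau=-\log S,\qquad \tau_0=-\log S_0,\qquad K(A)=\PP(Z_A\le\tau).$$

We shall construct pairs of functions $(h,V)$. Here $h$ is a conditional probability of rejection in case $(+)$ and of acceptance in case $(-)$. The differences of $V$ are compared with those of $K$ multiplied by $h$. The \emph{mass} of a linear expression in $V$ means its value when $V$ is replaced by $K$.

\subsection{Preliminaries}
Write $[i,j]$ for an interval of integers, empty if $j<i$, and $A+1=\{a+1:a\in A\}$. For $A\neq\emptyset$, let $e_A$ be the convolution of the functions $e^{-az}\mathbf 1\{z>0\}$, $a\in A$. It is log-concave, and
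\begin{equation}\label{tilt}
e_{A+1}(z)=e^{-z}e_A(z).
\end{equation}
If $0\notin A$, then $Z_A$ has density $\Pi_Ae_A$, where $\Pi_A=\prod_{a\in A}a$. Its Laplace transform is $L_A(s)=\prod_{a\in A}a/(a+s)$.

Write $\mu\lr\nu$ for the likelihood ratio order between measures on the line. A point mass counts as smaller than any measure carried to its right, and larger than any measure carried to its left. We identify a function with the measure having it as density. If $\mu\lr\nu$ and $w\ge0$, the mean of a nondecreasing function under the normalization of $w\,d\mu$ is at most its mean under that of $w\,d\nu$. If $X$ has a log-concave density $f$ and $\xi\ge0$ is independent of it, then $X\lr X+\xi$, because $f(z-y)/f(z)$ increases with $z$. This also holds for $X=0$.

Write $A\preceq B$ if $0\in B$, or if there is an injection $\iota:A\to B$ with $\iota(a)\le a$ for all $a$. An \emph{elementary step} $A\to B$ adds an element $\lambda\ge1$, or replaces an element $a$ by a smaller element $\lambda\ge1$. Laplace transforms show that then
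\begin{equation}\label{elem}
{\rm law}(Z_B)=(1-c)\,{\rm law}(Z_A)+c\,{\rm law}(Z_A+E/\lambda),
\end{equation}
with $E$ an independent standard exponential variable and $c=1$ or $c=1-\lambda/a$, respectively. Hence $\PP(Z_A\le z)-\PP(Z_B\le z)$ is proportional to the density of $Z_A+E/\lambda$.

If $A\preceq B$ and $0\notin B$, one passes from $A$ to $B$ by elementary steps within $A\cup B$: lower the elements in increasing order, then add the missing ones. Thus $Z_A\lr Z_B$, and this remains true after adding an independent normal variable.

Let $\mu\ne0$ be a finite measure on $(0,\infty)$. Throughout, $\zeta=e^{-u}$ and $b=m-r$. For $-1\le r\le m$ put
$$F_\mu(m,r)=\int\PP(Z_{[r+1,m]}\le u)\,\mu(du)=\int\PP\{{\rm Bin}(m,\zeta)\le r\}\,\mu(du).$$
For $m\ge1$ define $P_\mu(m,m)=1$, $P_\mu(m,-1)=0$ and
$$P_\mu(m,r)=\frac{\int\zeta^{r+1}(1-\zeta)^{b-1}d\mu}{\int\zeta^{r}(1-\zeta)^{b-1}d\mu},\qquad 0\le r<m .$$
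This is a weighted mean of $\zeta$, so it decreases when $\mu$ increases in the likelihood ratio order. For a function $V(m,r)$ put
\begin{align*}
\bar V(m,r)&=P_\mu(m,r)V(m-1,r-1)+\{1-P_\mu(m,r)\}V(m-1,r),\\
\Delta V(m,r)&=V(m,r)-V(m,r-1).
\end{align*}
Here and below, terms with coefficient zero are omitted. Finally, for a bounded function $\gamma\ge0$ and $0\le r<m$, put
$$I_\gamma(m,r)=\EE\gamma(Z_{[r+1,m]})=m\binom{m-1}{r}\int_0^\infty\zeta^{r+1}(1-\zeta)^{b-1}\gamma(u)\,du .$$

\begin{lemma}\label{block}
{\rm(i)} $\bar F_\mu=F_\mu$.

{\rm(ii)} For $0\le r\le m$,
$$\Delta\bar V(m,r)=\{1-P_\mu(m,r)\}\Delta V(m-1,r)+P_\mu(m,r-1)\Delta V(m-1,r-1).$$
For $V=F_\mu$, the two terms are the fractions $b/m$ and $r/m$ of $\Delta F_\mu(m,r)$.

{\rm(iii)} If $1\le r<m$ and $\mu\lr\gamma$, then
$$P_\mu(m,r)\,I_\gamma(m-1,r-1)\ge\frac rm\, I_\gamma(m,r).$$

{\rm(iv)} If $0\le r\le m-2$ and $\gamma\lr(e^u-1)\mu(du)$, then
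$$\{1-P_\mu(m,r)\}\,I_\gamma(m-1,r)\ge\frac{b-1}m\, I_\gamma(m,r).$$
\end{lemma}

\begin{proof}
The boundary cases are immediate, so let $0\le r<m$. Multiplied by $\binom{m-1}r$, the numerator of $P_\mu(m,r)$ is $F_\mu(m-1,r)-F_\mu(m,r)$ and its denominator is $\Delta F_\mu(m-1,r)$. This gives (i).

The identity in (ii) follows from the definitions. For $V=F_\mu$ its first term is
$$\binom{m-1}r\int\zeta^r(1-\zeta)^b\,d\mu=\frac bm\,\Delta F_\mu(m,r),$$
and (i) determines the second.

For (iii), direct substitution gives $P_\gamma(m,r)I_\gamma(m-1,r-1)=(r/m)I_\gamma(m,r)$, and $P_\gamma\le P_\mu$.

For (iv), let $w=\zeta^{r+1}(1-\zeta)^{b-2}$. The ratio $(b-1)I_\gamma(m,r)/\{mI_\gamma(m-1,r)\}$ is the mean of $1-\zeta$ under $w\gamma\,du$. The number $1-P_\mu(m,r)$ is its mean under $w(e^u-1)\,d\mu$. Since $1-\zeta$ increases with $u$, the claim follows.
\end{proof}

\subsection{Integrating out the complete sample}

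\begin{proposition}\label{terminal}
In each case there are functions $h,V$ on the subsets of $[0,n]$ such that $0\le h\le1$, $h$ is nondecreasing for $\preceq$, $(h,V)=(1,0)$ on sets containing $0$, and the following holds.

Case $(+)$. We have $V\le\alpha$ and $\PP\{p^+(\rho)\le\alpha\}=\EE h(D)$. Suppose that $H$ is a nonempty set of nonnegative integers, that $w_i\ge0$, and that for some $c>0$
\begin{equation}\label{family}
A\preceq H+1\preceq A_i,\qquad \sum_iw_i\{\PP(Z_A\le z)-\PP(Z_{A_i}\le z)\}=c\,e_H(z)\quad(z>0).
\end{equation}
Then
\begin{equation}\label{T+}
\sum_iw_i\{V(A)-V(A_i)\}\ge h(A)\sum_iw_i\{K(A)-K(A_i)\}.
\end{equation}

Case $(-)$. We have $V(\emptyset)=1-\alpha$ and $\PP\{p^-(\rho)>\alpha\}=\EE h(D\cup\{R\})$. If $A\preceq B$, then
\begin{equation}\label{T-}
V(A)-V(B)\le h(B)\{K(A)-K(B)\}.
\end{equation}
\end{proposition}

\begin{proof}
We obtain the second sample from one of size $N$ by deleting subjects at random, and let $N\to\infty$ at the end.

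\smallskip\noindent\emph{Step 1: a recursion.} Let $G$ be standard normal and $\varepsilon=1/N$. For $0\notin A$, let $\mu_A$ be the restriction to $(0,\infty)$ of the law of $W_A=Z_A+\varepsilon G-\tau+\tau_0$, and put
$$K(A;m,r)=\PP(W_A\le Z'_{[r+1,m]})=1-F_{\mu_A}(m,r),$$
where $Z'$ is an independent copy of $Z$. For $0\in A$ set $K=V=0$ and $h=1$ at all $(m,r)$. At $m=n_0$ let
$$(h,V)=\begin{cases}(\mathbf 1\{K\le\alpha\},\ \min(K,\alpha))&\text{in case }(+),\\ (\mathbf 1\{K<1-\alpha\},\ \min(K,1-\alpha))&\text{in case }(-).\end{cases}$$
For $n_0<m\le N$ define $V(A;m,r)=\bar V(A;m,r)$, using $\mu_A$, and
$$h(A;m,r)=\Big(1-\frac dm\Big)h(A;m-1,r-1)+\frac dm\,h(A;m-1,r).$$
Here $d=(b-1)_+$ in case $(+)$, where $r+1$ represents the number of survivors. In case $(-)$ the number of survivors is $r$, and $d=\min(b,m)$. The function $h$ is nondecreasing in $A$ and in $r$. By Lemma \ref{block}(i), $K$ obeys the same recursion as $V$.

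By induction on $m$, the difference $V(A;m,r-1)-V(A;m,r)$ is at least its mass times $h(A;m,r-1)$ in case $(+)$, and at most its mass times $h(A;m,r)$ in case $(-)$. For $m=n_0$ this is concavity of the minimum, and Lemma \ref{block}(ii) is the induction step.

We now prove \eqref{T+} or \eqref{T-} for the functions $h,V,K$ at each fixed $(m,r)$. Concavity again gives the case $m=n_0$. The induction step is trivial if $r\in\{-1,m\}$, so assume $0\le r<m$. Let the superscripts $1$ and $0$ denote evaluation at $(m-1,r-1)$ and $(m-1,r)$, and write $P_A=P_{\mu_A}(m,r)$. Note that $h^1\le h^0$.

\smallskip\noindent\emph{Step 2: case $(+)$.} Let $\Phi(V)$ be the left side of \eqref{T+}, and let $\theta=P_{H+1}$. Then $P_A\ge\theta\ge P_{A_i}$, where we set $P_{A_i}=\theta$ if $0\in A_i$. We have
\begin{align*}
\Phi(V)={}&\theta\,\Phi(V^1)+(1-\theta)\Phi(V^0)\\
&+\sum_iw_i(P_A-\theta)(V^1-V^0)(A)+\sum_iw_i(\theta-P_{A_i})(V^1-V^0)(A_i).
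\end{align*}
Every term has nonnegative mass. The second is at least its mass times $h^0(A)$, and each other term is at least its mass times $h^1(A)$. It therefore suffices to show that the second term carries at least the fraction $(b-1)/m$ of the total mass. We may assume $b\ge2$.

Let $\varphi$ be the density of $\varepsilon G$, and let $\gamma(u)=c\,(e_H*\varphi)(u+\tau-\tau_0)$. By \eqref{family}, the total mass is $I_\gamma(m,r)$, and that of the second term is $(1-\theta)I_\gamma(m-1,r)$. By \eqref{tilt} and completion of the square, the density of $\mu_{H+1}$ is proportional to $e^{-u}\gamma(u-\varepsilon^2)$. Since $\gamma$ is log-concave, the function
$$(e^u-1)\,e^{-u}\,\gamma(u-\varepsilon^2)/\gamma(u)$$
is nondecreasing on $(0,\infty)$. Lemma \ref{block}(iv) gives the required fraction.

\smallskip\noindent\emph{Step 3: case $(-)$.} The recursion preserves $(1-\alpha)K\le V\le\min(K,1-\alpha)$. This proves \eqref{T-} when $0\in B$. Otherwise, since $h$ is monotone, we may assume that $A\to B$ is an elementary step. Then $P_A\ge P_B$, and
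\begin{align*}
V(A)-V(B)={}&P_A\{V^1(A)-V^1(B)\}+(1-P_A)\{V^0(A)-V^0(B)\}\\
&+(P_A-P_B)(V^1-V^0)(B).
\end{align*}
The first term is at most its mass times $h^1(B)$, and the others are at most their masses times $h^0(B)$. It suffices to show that the first carries at least the fraction $r/m$ of the total mass. This is clear if $r=0$.

For $r\ge 1$ put $\gamma(u)=\PP(W_A\le u)-\PP(W_B\le u)$. By \eqref{elem}, $\mu_A\lr\gamma$. The total mass is $I_\gamma(m,r)$, and that of the first term is $P_AI_\gamma(m-1,r-1)$. Apply Lemma \ref{block}(iii).

\smallskip\noindent\emph{Step 4: the limit.} Let $R_N\sim{\rm Bin}(N,S_0)$. Put $r_N=R_N-1$ in case $(+)$ and $r_N=R_N$ in case $(-)$, and define
$$h_N(A)=\EE h(A;N,r_N),\qquad V_N(A)=\EE V(A;N,r_N).$$
We have $Z'_{[r_N+1,N]}\to\tau_0$ in probability, and $Z_A$ has no atom at $\tau$. Hence $K(A;N,r_N)\to K(A)$ in probability. Any subsequential limit $(h,V)$ of $(h_N,V_N)$ thus satisfies \eqref{T+} or \eqref{T-}, and the assertions about $V$.

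Random deletion preserves the binomial law. So, by its recursion, $h_N(A)$ equals
$$\PP\{K(A;n_0,R_0-1)\le\alpha\}\quad\text{or}\quad\PP\{K(A;n_0,R_0)<1-\alpha\},$$
according to the case. As $\varepsilon\to0$, \eqref{rep} gives
$$K(D;n_0,R_0-1)\to p^+(\rho),\qquad K(D\cup\{R\};n_0,R_0)\to1-p^-(\rho).$$
There is no atom to consider here, since the pseudo-death makes the relevant difference of sums continuous or infinite. As $\alpha$ is not a value of $p^\pm(\rho)$, the formulas for $\EE h$ follow.
\end{proof}

\subsection{A Markov description of the censored sample}\label{s:markov}
We run through the censoring times $c_j<t$ in order, knowing in advance which lifetimes exceed $t$. A \emph{state} is a triple $x=(p,m,r)$. Here $m$ is the number at risk, $r$ of whom have $T_i>t$, and $p\subset[m+1,n]$ is the set of ranks of past deaths. Put
$$A(x)=p\cup[r+1,m],\qquad x^1=(p,m-1,r-1),\qquad x^0=(p,m-1,r).$$
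The initial state is $(\emptyset,n,r)$ with $r\sim{\rm Bin}(n,S)$. Two kinds of step alternate.

In a \emph{death step}, which leads up to the next censoring time, each of the $m-r$ subjects with $T_i\le t$ dies independently. The probability of death does not depend on the state. Each death maps $(p,m,r)$ to $(p\cup\{m\},m-1,r)$, and so leaves $A(x)$ unchanged.

In the \emph{censoring step} at $c_j$, put $k=n-j+1$, so that $m\le k$. The history of the states is a symmetric function of $T_j,\dots,T_n$. Hence $x$ moves to $x^0$ with probability $(m-r)/k$, moves to $x^1$ with probability $r/k$, and otherwise stays. After the last step, $A(x)=D$ and $r=R$.

In case $(-)$ we decrease the third coordinate by one, so that the final set $A(x)$ is $D\cup\{R\}$. In both cases we allow $-1\le r\le m$ and merge all states with $r=-1$ into an absorbing state $\dagger$. The two chains then have a common description. A state has $d$ subjects liable to die, where
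$$d=m-r\ \text{ in case }(+),\qquad d=(m-r-1)_+\ \text{ in case }(-).$$
A censoring step leads to $x^0$ and $x^1$ with probabilities $d/k$ and $(m-d)/k$.

Put $K(x)=K(A(x))$. Then $K(p,m,r)=F_{\nu_p}(m,r)$, where $\nu_p$ is the restriction to $(0,\infty)$ of the law of $\tau-Z_p$. Write $P(p,m,r)=P_{\nu_p}(m,r)$, and define $\bar V$ and $\Delta V$ accordingly, with $p$ fixed. The function $P$ is nondecreasing in $p$. For $0\le r<m$ it equals $e_{p\cup[r+1,m]}(\tau)/e_{p\cup[r,m-1]}(\tau)$. Thus \eqref{tilt} gives
\begin{equation}\label{shift}
P(p',m-1,r-1)=P(p'+1,m,r),\qquad 1\le r<m .
\end{equation}

At the final stage let $h(x)=h(A(x))$ and $V(x)=V(A(x))$, as given by Proposition \ref{terminal}. Define the functions at earlier stages backwards, writing $\tilde h,\tilde V$ for those before a step and $h,V$ for those after it. The function $\tilde h$ is always the conditional expectation of $h$. For a death step, $\tilde V$ is likewise the conditional expectation of $V$. For a censoring step we set
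\begin{equation}\label{Vrec}
\tilde V(x)=\Big(1-\frac mk\Big)V(x)+\frac mk\,\bar V(x).
\end{equation}
The recursion for $V$ leaves $K$ invariant. Call $\dagger$ and the states with $r=m$ \emph{frozen}. From such a state the set $A(x)$ cannot change, so $h$ and $V$ keep their final values at all stages.

\begin{lemma}\label{mono}
At every stage, $h$ does not decrease when $(p,m,r)$ is replaced by
$$\text{\rm(a) }(p,m,r-1),\qquad\text{\rm(b) }(q,m,r)\text{ with }p\preceq q,\qquad\text{\rm(c) }(p,m-1,r-1).$$
\end{lemma}

\begin{proof}
This holds at the final stage, and $h(\dagger)=1$ is maximal. Couple one step from the two states by matching their subjects. In (b) all subjects match. In (c) the first state has one extra subject, who is not liable to die. In (a) at most one subject is liable to die in the second state only.

Deaths and censorings of matched subjects lead to states related by a composition of (a)--(c). Censoring the exceptional subject makes the states equal. The death of the exceptional subject in (a) gives (c) followed by (b).
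\end{proof}

\subsection{Proof of Theorem \ref{main}, case $(+)$}
A \emph{fan at level $m\ge0$} consists of sets $p,q_i\subset[m+1,n]$, a nonempty set $p'\subset[\max(m,1),n]$ and finitely many weights $w_i\ge0$ such that
\begin{equation}\label{fan}
p\preceq p'+1\preceq q_i,\qquad \Big(m+\sum_iw_i\Big)L_p=(m+s)L_{p'}+\sum_iw_iL_{q_i}.
\end{equation}
For $m\ge1$, the choice $p'=p\cup\{m\}$ with no $q_i$ is a fan, which we call \emph{basic}. For $0\le r\le m$ put
$$x=(p,m,r),\qquad y=(p',m-1,r-1),\qquad x_i=(q_i,m,r),$$
$$\Phi_r(V)=m\{V(x)-V(y)\}+\sum_iw_i\{V(x)-V(x_i)\}.$$
We prove by backward induction that at every stage
\begin{align}
\Delta V(x)&\ge h(x)\,\Delta K(x),\label{U1}\\
\Phi_r(V)&\ge h(x)\,\Phi_r(K).\label{U2}
\end{align}

\smallskip\noindent\emph{Final stage.} Inequality \eqref{U1} is \eqref{T+} with $H=A_1=A(x)\cup\{r\}$. For a fan, put $H=p'\cup[r,m-1]$. From \eqref{fan} and
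\begin{equation}\label{ratio}
m\,L_{[r,m-1]}=L_{[r+1,m]}\,\frac{r(m+s)}{r+s}
\end{equation}
we find that $\Phi_r$, applied to the transforms $L_{A(\cdot)}$, equals
$$s\,L_{p'}L_{[r+1,m]}\,\frac{m+s}{r+s}.$$
Dividing by $s$ and inverting gives, for every value of $\tau>0$,
\begin{equation}\label{mass}
\Phi_r(K)=\frac{m!}{r!}\,\Pi_{p'}\,e_H(\tau).
\end{equation}
Also $A(x)\preceq H+1$, while $H+1\preceq H$ and $H+1\preceq A(x_i)$. So \eqref{family} holds, and \eqref{T+} gives \eqref{U2}.

\smallskip\noindent\emph{Death step.} Match subjects as in Lemma \ref{mono}. Masses do not change, so it suffices to check that every outcome is an expression already covered.

In \eqref{U1} there is nothing to check if $r=0$. Otherwise the state $(p,m,r-1)$ has one exceptional subject. If that subject does not die, the outcome is again of the form $\Delta V$. If the subject dies, the outcome is a positive multiple of the expression for a basic fan.

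In \eqref{U2}, all states other than $\dagger$ have $m-r$ subjects liable to die. If $m\ge2$, one matched death turns $\Phi_r$ into $m/(m-1)$ times the expression associated with
$$p\cup\{m\},\qquad p'\cup\{m-1\},\qquad \big(q_i\cup\{m\},\ w_i(m-1)/m\big).$$
Multiplying \eqref{fan} by $(m-1)/(m+s)$ shows that this is a fan at level $m-1$. If $m=1$, the resulting states are frozen and their sets $A(\cdot)$ are unchanged, so the inequality of the final stage applies. Iterating over the deaths and averaging completes this step.

\smallskip\noindent\emph{Censoring step.} We may assume $m\ge1$. Inequality \eqref{U1} follows from \eqref{Vrec} and Lemma \ref{block}(ii).

Given a fan, adjoin the set $q=p'$ with weight one. The result is a fan at level $m-1$, whose expression we denote by $\Phi'$. By \eqref{Vrec},
$$\Phi_r(\tilde V)=\Big(1-\frac mk\Big)\Phi_r(V)+\frac mk\,\Xi,$$
where
$$\Xi=\Big(m+\sum_iw_i\Big)\bar V(x)-\sum_iw_i\bar V(x_i)-(m-1)\bar V(y)-V(y).$$
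The mass of $\Xi$ is $\Phi_r(K)$. We must show that
\begin{equation}\label{need}
\Xi\ge\Phi_r(K)\Big\{\frac rm\,h(x^1)+\frac bm\,h(x^0)\Big\}.
\end{equation}
If $r=m$, then $\Xi=\Phi'_{r-1}(V)$ and \eqref{need} is the induction hypothesis. Otherwise put $\theta=P(p'+1,m,r)$, so that $P(x)\le\theta\le P(x_i)$. Using \eqref{shift}, or $y=\dagger$ if $r=0$, we obtain
\begin{align*}
\Xi={}&\theta\,\Phi'_{r-1}(V)+(1-\theta)\Phi'_r(V)+(1-\theta)\Delta V(p',m-1,r)\\
&+\Big(m+\sum_iw_i\Big)\{\theta-P(x)\}\Delta V(x^0)+\sum_iw_i\{P(x_i)-\theta\}\Delta V(x_i^0),
\end{align*}
with $\Phi'_{-1}=0$. For $r\ge1$ we have $\theta=e_{p'\cup[r,m-1]}(\tau)/e_{p'\cup[r-1,m-2]}(\tau)$. By \eqref{mass}, the first term therefore has mass exactly $(r/m)\Phi_r(K)$. It is at least this mass times $h(x^1)$.

The other terms have nonnegative masses, which sum to $(b/m)\Phi_r(K)$. By the induction hypothesis and Lemma \ref{mono}(b), each is at least its mass times $h(x^0)$. This proves \eqref{need}.

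\smallskip\noindent\emph{Conclusion.} Since $\Delta K(\emptyset,n,r)=\PP\{{\rm Bin}(n,S)=r\}$, inequality \eqref{U1} at the initial stage gives
$$\PP\{p^+(\rho)\le\alpha\}=\sum_{r=0}^nh(\emptyset,n,r)\,\Delta K(\emptyset,n,r)\le V(\emptyset,n,n)-V(\dagger)\le\alpha.\qquad\Box$$

\subsection{Proof of Theorem \ref{main}, case $(-)$}
Say that $p\subset[m+1,n]$ and $p'\subset[m,n]$ are \emph{linked at level $m\ge1$} if $p\preceq p'+1$ and the law of $Z_{p'}$ is a mixture of laws of $Z_p+E/\lambda$ with $\lambda\ge m$. The sets $p$ and $p\cup\{m\}$ are linked at level $m$. Sets linked at one level are linked at all lower levels.

We prove by backward induction that
\begin{equation}\label{L}
V(x)-V(y)\le h(y)\{K(x)-K(y)\}
\end{equation}
for $x=(p,m,r)$ and each of the following types of $y$:
\begin{enumerate}
\item[(I)] $y=(p,m,r-1)$;
\item[(II)] $y=(q,m,r)$, with $p\preceq q$;
\item[(III)] $y=(p',m-1,r-1)$, with $p,p'$ linked at level $m$.
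\end{enumerate}
At the final stage, and for frozen states, this is \eqref{T-}. For $y=\dagger$ it reads $V\le K$, which the recursion preserves. We exclude these cases from now on.

\smallskip\noindent\emph{Death step.} Matched deaths preserve types (I) and (II). In type (I), the death of the exceptional subject produces type (III).

In type (III), a matched death produces the sets $p\cup\{m\}$ and $p'\cup\{m-1\}$. For $1\le r\le m\le\lambda$ with $r<\lambda$ we have
\begin{equation}\label{pf}
\frac{r(m+s)}{m(r+s)}\cdot\frac{\lambda}{\lambda+s}
=\frac{\lambda(m-r)}{m(\lambda-r)}\cdot\frac r{r+s}+\frac{r(\lambda-m)}{m(\lambda-r)}\cdot\frac\lambda{\lambda+s}.
\end{equation}
Taking $m-1$ for $r$ shows that the new sets are linked at level $m-1$. Masses are unchanged, so averaging proves \eqref{L}.

\smallskip\noindent\emph{Censoring step, type} (I). This follows from Lemma \ref{block}(ii), because $y$ has $d=m-r$.

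\smallskip\noindent\emph{A splitting identity.} In types (II) and (III) we have $0\le r<m$, and $y$ has $d=b-1$. Moreover $P(x)\le P(y)$, by monotonicity of $P$ and \eqref{shift}. Write
\begin{align}
\bar V(x)-\bar V(y)={}&P(x)\{V(x^1)-V(y^1)\}+\{P(y)-P(x)\}\{V(y^0)-V(y^1)\}\notag\\
&+\{1-P(x)\}\{V(x^0)-V(y^0)\}.\label{split}
\end{align}
Let $g=K(x)-K(y)$, and let $g_0$ be the mass of the last term. The induction hypothesis gives
\begin{equation}\label{split2}
\bar V(x)-\bar V(y)\le(g-g_0)\,h(y^1)+g_0\,h(y^0).
\end{equation}
Since $h(y^0)\le h(y^1)$, we need lower bounds for $g_0$.

For $\lambda>0$ put $J_x(\lambda)=K(x)-\PP(Z_{A(x)}+E/\lambda\le\tau)$. Then $J_x(\lambda)=I_\gamma(m,r)$, where $\lambda\gamma$ is the density of $\tau-Z_p-E/\lambda$. As $\gamma\lr\nu_p$, Lemma \ref{block}(iv) yields
\begin{equation}\label{key}
\{1-P(x)\}J_{x^0}(\lambda)\ge\frac{b-1}m\,J_x(\lambda),
\end{equation}
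the case $b=1$ being trivial. For $\lambda=r\ge1$, Lemma \ref{block}(ii) gives
\begin{equation}\label{key2}
\{1-P(x)\}J_{x^0}(r)=\frac bm\,J_x(r).
\end{equation}

\smallskip\noindent\emph{Censoring step, type} (II). By Lemma \ref{mono}(b) it suffices to treat an elementary step $p\to q$. Then \eqref{elem} and \eqref{key} give $g_0\ge(b-1)g/m$. Inequality \eqref{L} for $\tilde h,\tilde V$ follows from \eqref{Vrec} and \eqref{split2}.

\smallskip\noindent\emph{Censoring step, type} (III). Here $1\le r<m$, and
\begin{align}
\tilde V(x)-\tilde V(y)={}&\Big(1-\frac mk\Big)\{V(x)-V(y)\}+\frac1k\{\bar V(x)-V(y)\}\notag\\
&+\frac{m-1}k\{\bar V(x)-\bar V(y)\}.\label{three}
\end{align}
The pair $(x^1,y)$ is of type (II). From $x^0$ one reaches $y$ by a pair of type (II) followed by one of type (I). The induction hypothesis and Lemma \ref{mono} thus give $\bar V(x)-V(y)\le g\,h(y)$. So the first two terms of \eqref{three} together are at most $\{1-(m-1)/k\}\,g\,h(y)$. By \eqref{split2}, it remains to show that
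\begin{equation}\label{last}
g_0\ge\frac{b-1}{m-1}\,g .
\end{equation}
Both sides are linear in the law of $Z_{p'}$, so we may take it to be that of $Z_p+E/\lambda$ with $\lambda\ge m$. By \eqref{ratio} and \eqref{pf}, applied at levels $m$ and $m-1$,
\begin{align*}
g&=\frac{\lambda b\,J_x(r)+r(\lambda-m)J_x(\lambda)}{m(\lambda-r)},\\
g_0&=\{1-P(x)\}\,\frac{\lambda(b-1)J_{x^0}(r)+r(\lambda-m+1)J_{x^0}(\lambda)}{(m-1)(\lambda-r)} .
\end{align*}
Compare the first terms by \eqref{key2} and the second terms by \eqref{key}. This proves \eqref{last}.

\smallskip\noindent\emph{Conclusion.} At the initial stage, type (I) gives
\begin{align*}
\PP\{p^-(\rho)>\alpha\}&=\sum_{r=0}^nh(\emptyset,n,r-1)\,\Delta K(\emptyset,n,r)\\
&\ge V(\emptyset,n,n)-V(\dagger)=1-\alpha .
\end{align*}
This completes the proof of \eqref{valid}. Finally, $\rho>q^*_{1-\alpha}(S^+/S_0^-)$ implies $p^+(\rho)\le\alpha$, and $\rho<q^*_\alpha(S^-/S_0^+)$ implies $p^-(\rho)\le\alpha$. The coverage statements follow.\hfill$\Box$

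\subsection{Proofs of the corollaries}
Corollary \ref{fisher} holds because $p^+$ is nonincreasing and $p^-$ is nondecreasing in $\rho$.

For Corollary \ref{predict}, take the new cohort as the second sample, so that $\rho=1$ and $R_0=M$. The relation between beta and binomial tails gives
$$p^+(1)=\PP^*(M^+\ge M),\qquad p^-(1)=\PP^*(M^-\le M),$$
and \eqref{valid} applies.

For Corollary \ref{one}, replace the pair of Proposition \ref{terminal} by
$$(\mathbf 1\{K\le\alpha\},\min(K,\alpha))\quad\text{or}\quad(\mathbf 1\{K<1-\alpha\},\min(K,1-\alpha)).$$
By concavity these satisfy \eqref{T+} and \eqref{T-}, respectively. The argument from \S\ref{s:markov} onwards gives
$$\PP\{K(D)\le\alpha\}\le\alpha,\qquad \PP\{1-K(D\cup\{R\})\le\alpha\}\le\alpha .$$
By \eqref{rep}, the two statistics are $\PP^*(S^+\ge S)$ and $\PP^*(S^-\le S)$, and the claim follows.\hfill$\Box$

\end{document}
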